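# Quadratic Growth and Tilt Stability at Multiple Eigenvalues of Real Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a smooth function subject to the constraint that a real matrix, depending smoothly on the variables, has no eigenvalue with positive real part. Under a transversality assumption we characterize tilt stability, with no restriction on the Jordan structure or the multipliers. If in addition the eigenvalues on the imaginary axis are nonderogatory, we give necessary and sufficient second-order optimality conditions with no gap between them. All curvature terms are explicit, and at a multiple zero eigenvalue they can depend on the parity of the multiplicity. As a consequence, we determine where, and for which normals, the set of real stable matrices is prox-regular.

**Key words.** tilt stability, quadratic growth, spectral abscissa, Jordan form, prox-regularity, partial smoothness, generalized Hessian

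## 1 Introduction

Second-order conditions answer two questions about a critical point: whether it is a minimizer, and whether it moves in a Lipschitz manner under perturbation. In nonlinear and semidefinite programming with nondegenerate constraints, the second question is settled by a "strong second-order sufficient condition" [13, 15, 17]. Lewis and Zhang [11] treated general partly smooth functions. Assuming prox-regularity and strict complementarity, they showed that quadratic growth and tilt stability both reduce to positivity of a Hessian on the active manifold. Their principal example is the largest eigenvalue of a symmetric matrix.

Control theory leads instead to the *spectral abscissa* $\alpha(X)$, the largest real part of an eigenvalue of a real nonsymmetric matrix. This function is neither convex nor locally Lipschitz, and its minimizers can have large Jordan blocks that persist under perturbation [4]. Its first-order theory is well developed [6, 7, 10], and can certify sharp minimizers [9]. The closest earlier work on sensitivity is by Burke, Lewis and Overton [5], who showed that the active multiplicities at a nondegenerate critical matrix persist. To our knowledge, neither quadratic growth nor tilt stability has been characterized in the literature. The general criteria of [11, 13] presuppose prox-regularity, which can fail here.

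We study the constraint $\alpha(A(x))\le0$ under a transversality assumption, the counterpart of linear independence of active gradients. Theorem 3.3 characterizes quadratic growth, for every multiplier, when each eigenvalue on the imaginary axis is *nonderogatory* (has a single Jordan block). Theorem 6.2 characterizes tilt stability with no assumption beyond transversality. It holds exactly when those eigenvalues are nonderogatory, the multiplier avoids an explicit exceptional set, and an explicit quadratic form is positive definite.

The main difficulty is a multiple eigenvalue at zero, which can split into both real eigenvalues and conjugate pairs. Example 6.3 gives a strongly convex objective on the stable real polynomials of degree $m\ge3$ that always grows quadratically, but is tilt stable only for $m=3$ and $m=5$.

Our coordinates are power sums of eigenvalues, in which linear functionals become sums over individual eigenvalues. This device is familiar from the geometry of real-rooted polynomials [2]. It allows us to replace the active manifold by a family of polynomials with at most four parameters.

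## 2 Power sums and multipliers

Our notation is that of [16], except that normals and subgradients are *regular* unless called limiting. A matrix, polynomial or list of numbers is *stable* if its eigenvalues, roots or entries lie in the closed left half-plane. Fix $C^2$-smooth maps $g:\mathbb R^N\to\mathbb R$ and $A:\mathbb R^N\to\mathbb R^{n\times n}$, and put

$$\Omega=\{x\mid \alpha(A(x))\le0\},\qquad f=g+\delta_\Omega,\qquad \bar x\in\Omega .$$

**Definition 2.1.** The function $f$ *grows quadratically* at $\bar x$ if $f(x)\ge f(\bar x)+\kappa|x-\bar x|^2$ near $\bar x$, for some $\kappa>0$. Following [13], $\bar x$ is *tilt stable* if, for some closed ball $\mathbb B$ centered at $\bar x$, the mapping

$$M(v)=\operatorname{argmin}_{\mathbb B}\{f-\langle v,\cdot\rangle\}$$

is single-valued and Lipschitz near $0$, with $M(0)=\bar x$.

This format covers minimization of $g+\alpha\circ A$, by minimizing $t$ subject to stability of $A(x)+(g(x)-t)I$.

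The *active* eigenvalues are the distinct eigenvalues $\lambda_j$ of $A(\bar x)$ with $\operatorname{Re}\lambda_j=0$ and $\operatorname{Im}\lambda_j\ge0$. Let $m_j$ be their algebraic multiplicities. Put $\mathbb F_j=\mathbb R$ if $\lambda_j=0$, and $\mathbb F_j=\mathbb C$ otherwise.

Applying the Riesz projections of $A(x)$ to Jordan bases for $A(\bar x)$ gives $C^2$-smooth *blocks* $A_j(x)\in\mathbb F_j^{m_j\times m_j}$. The eigenvalues of $A_j(x)$ are those of $A(x)$ near $\lambda_j$, and $A_j(\bar x)=\lambda_jI+N_j$ with $N_j$ a nilpotent Jordan matrix.

**Definition 2.2.** *Transversality* holds if $x\mapsto(A_j(x))_j$ is transversal at $\bar x$ to the product of the manifolds

$$\mathcal O_j=\{VN_jV^{-1}+i\tau I\mid V\in GL(m_j,\mathbb F_j),\ \tau\in\mathbb R\},$$

where $\tau=0$ if $\mathbb F_j=\mathbb R$.

This is the usual transversality to a stratum of fixed Jordan structure (cf. [1, 5]). It is automatic when $A$ is the identity map on $\mathbb R^{n\times n}$.

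Consider one block and drop the index $j$. A *list* is a vector $z\in\mathbb C^m$, required when $\mathbb F=\mathbb R$ to be invariant under conjugation up to order. It is *centered* if $\sum_l\operatorname{Im}z_l=0$. For a centered list define

$$p_k(z)=\frac1k\sum_l z_l^k\qquad(k=1,\dots,m),$$

and extend $p$ to all lists by invariance under a common imaginary shift. The vector $p(z)$ lies in $\mathbb E=\mathbb R\times\mathbb F^{m-1}$ and determines the centered list continuously, up to order. We identify $\mathbb E$ with its dual through

$$\langle\nu,p\rangle=\operatorname{Re}\sum_k\nu_kp_k .$$

Coordinates with index greater than $m$ are read as zero. Let $K=\{p(z)\mid z\text{ stable}\}$.

The following first-order fact is known in coefficient coordinates [6, 10].

**Lemma 2.3 (Tangents).** The tangent cone to $K$ at $0$ is

$$T=\{h\in\mathbb E\mid h_1,h_2\in(-\infty,0],\ h_k=0\text{ for }k\ge3\}.$$

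Hence $\nu$ is normal to $K$ at $0$ exactly when $\nu_1\ge0$ and $\operatorname{Re}\nu_2\ge0$.

*Proof.* The case $m=1$ is clear. Otherwise, a centered stable list $z_l=-s_l+iy_l$ satisfies

$$\sum s_l=-p_1,\qquad \sum y_l^2=\sum s_l^2-2\operatorname{Re}p_2 .\tag{1}$$

Thus $s=O(|p|)$ and $y=O(|p|^{1/2})$, so every tangent lies in $T$. Conversely, the roots of $(\zeta^2-th_1\zeta-th_2)\zeta^{m-2}$ realize $h\in T$ as $t\downarrow0$. □

Let $\Phi_j(x)$ be the value of $p$ on the spectrum of $A_j(x)$. The map $\Phi=(\Phi_j)_j$ is $C^2$-smooth, $\Phi(\bar x)=0$, and near $\bar x$ we have $\Omega=\Phi^{-1}(\prod_jK_j)$.

**Lemma 2.4 (Reduction).** Suppose transversality holds and the active eigenvalues are nonderogatory. Then $\nabla\Phi(\bar x)$ is onto. The subgradients of $f$ at points $x\in\Omega$ near $\bar x$ are the vectors

$$v=\nabla g(x)+\nabla\Phi(x)^*\mu,\qquad \mu^j\text{ normal to }K_j\text{ at }\Phi_j(x).\tag{2}$$

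*Proof.* The power sums of the spectrum of a matrix have, at $\lambda_jI+N_j$, the derivative

$$H\mapsto(\operatorname{Re}\operatorname{tr}H,\ \operatorname{tr}N_jH,\ \dots,\ \operatorname{tr}N_j^{m_j-1}H).$$

This map is onto because $I,N_j,\dots,N_j^{m_j-1}$ are independent. It vanishes on the tangent space to $\mathcal O_j$, so transversality gives the first claim. The second follows by a change of coordinates [16, Ex. 6.7]. □

**Definition 2.5.** A *multiplier* is a vector $\nu=(\nu^j)_j$, with $\nu^j$ normal to $K_j$ at $0$, such that the Lagrangian $\mathcal L=g+\langle\nu,\Phi\rangle$ satisfies $\nabla\mathcal L(\bar x)=0$. We write $Q(d)=\langle\nabla^2\mathcal L(\bar x)d,d\rangle$.

In the setting of Lemma 2.4, a local minimizer has exactly one multiplier. For any multiplier,

$$g(x)-g(\bar x)=\tfrac12Q(x-\bar x)-\langle\nu,\Phi(x)\rangle+o(|x-\bar x|^2).\tag{3}$$

## 3 Second-order conditions for quadratic growth

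Fix one block and a normal $\nu$ to $K$ at $0$. Write $\nu_2=a+ib$, and define the *critical cone*

$$C(\nu)=\{h\in T\mid\langle\nu,h\rangle=0\}.$$

Let $Y$ be the set of vectors $y\in\mathbb R^m$ for which $iy$ is a centered list.

**Definition 3.1.** The normal $\nu$ is *obstructed* if $a=0$ and either $\operatorname{Im}\nu_3\ne0$ or $\nu_1=0\ne b$. Otherwise we define its *curvature* $\sigma$ on $C(\nu)$. If $m=1$, put $\sigma=0$. If $a>0$, put

$$\sigma(h)=\Big(a+\frac{(m-1)b^2}{ma}\Big)h_1^2 .\tag{4}$$

If $m\ge2$ and $a=0$, put

$$\sigma(h)=\max\Big\{2\operatorname{Re}\nu_3\,|h_1|\,y_1^2+\tfrac12\operatorname{Re}\nu_4\sum_ly_l^4\ \Big|\ y\in Y,\ |y|^2=2|h_2|\Big\}.\tag{5}$$

**Proposition 3.2 (Curvature).** If $\nu$ is obstructed, there are points $p(t)=O(t)$ in $K$ with $\langle\nu,p(t)\rangle/t^2\to+\infty$ as $t\downarrow0$. Otherwise, the following hold for each $h\in C(\nu)$.

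1. Along any sequence with $p\in K$, $t\downarrow0$ and $p/t\to h$, we have $\limsup2\langle\nu,p\rangle/t^2\le\sigma(h)$.
2. There are points $p(t)=th+o(t)$ in $K$ with $2\langle\nu,p(t)\rangle/t^2\to\sigma(h)$.

*Proof.* The case $m=1$ is clear. Suppose $a>0$, and write the centered list of $p$ as $z_l=t(-s_l+iy_l)$. Then $s\ge0$, $\sum s_l\to|h_1|$, and

$$\frac{2\langle\nu,p\rangle}{t^2}=-\frac{2\nu_1}t\sum s_l+\sum\big(as_l^2-ay_l^2+2bs_ly_l\big)+o(|s|^2+|y|^2).$$

The first term is nonpositive. The whole expression tends to $-\infty$ along any subsequence where $|y|\to\infty$, so we may take $y$ bounded.

Subject to $\sum y_l=0$, the middle sum has maximum

$$a|s|^2+\frac{b^2}a\Big(|s|^2-\frac1m\big(\textstyle\sum s_l\big)^2\Big).$$

This convex function of $s$ is maximized over the simplex $\{s\ge0\mid\sum s_l=|h_1|\}$ at a vertex, where it equals (4). Using that vertex and the maximizing $y$ proves attainment, since $\nu_1h_1=0$. In the real case $b=0$ and this $y$ is zero, so the list is real.

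Now suppose $a=0$. By (1), whenever $p=O(t)$ we may write $z_l=-ts_l+i\sqrt t\,y_l$ with $s$ and $y$ bounded. Then

$$\begin{aligned}\langle\nu,p\rangle={}&-t\sum(\nu_1-b\sqrt t\,y_l)s_l+\tfrac13t^{3/2}\operatorname{Im}\nu_3\sum y_l^3\\&+t^2\sum\big(\operatorname{Re}\nu_3\,s_ly_l^2+\tfrac14\operatorname{Re}\nu_4\,y_l^4\big)+O(t^{5/2}).\end{aligned}$$

An obstruction requires $\mathbb F=\mathbb C$. If $\operatorname{Im}\nu_3\ne0$, take $s=0$ and $y=\pm(2,-1,-1,0,\dots,0)$. If $\operatorname{Im}\nu_3=\nu_1=0\ne b$, take $s=(1,0,\dots,0)$ and $y=\pm(1,-1,0,\dots,0)$. In either case one sign gives a positive leading term of order $t^{3/2}$.

Without an obstruction, the first term is nonpositive for small $t$ and the second vanishes. Every limit of $(s,y)$ satisfies $\sum s_l=|h_1|$, $y\in Y$ and $|y|^2=2|h_2|$. The coefficient of $t^2$ is affine in $s$, and $Y$ is invariant under permutations. This gives the bound (5).

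For attainment, take a maximizing $y$ and $s=(|h_1|,0,\dots,0)$. If $\mathbb F=\mathbb R$ and $y_1\ne0$, share the weight $|h_1|$ equally between $y_1$ and an entry equal to $-y_1$. The first term vanishes because either $h_1=0$ or $\nu_1=b=0$. □

For several blocks, let $C(\nu)$ be the product of the critical cones and $\sigma$ the sum of the curvatures. Call $\nu$ *unobstructed* if no $\nu^j$ is obstructed.

**Theorem 3.3 (No-gap conditions).** Suppose transversality holds and the active eigenvalues are nonderogatory.

1. If $\bar x$ is a local minimizer, then its multiplier is unobstructed and
$$Q(d)\ge\sigma(\nabla\Phi(\bar x)d)\quad\text{whenever }\nabla\Phi(\bar x)d\in C(\nu).\tag{6}$$
2. The function $f$ grows quadratically at $\bar x$ if and only if there is an unobstructed multiplier for which (6) holds strictly when $d\ne0$.

The sufficiency in part 2 needs neither of the two hypotheses.

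*Proof.* Since $\nabla\Phi(\bar x)$ is onto, any points $p(t)=O(t)$ have preimages $x(t)=\bar x+O(t)$ under $\Phi$. If $p(t)=t\nabla\Phi(\bar x)d+o(t)$, we can arrange $x(t)=\bar x+td+o(t)$. Inserting the points of Proposition 3.2 into (3) proves part 1 and the necessity in part 2.

If quadratic growth fails, there is a sequence $x\to\bar x$ in $\Omega$ such that, with $t=|x-\bar x|>0$,

$$g(x)-g(\bar x)\le o(t^2),\qquad (x-\bar x)/t\to d .$$

Each block of $h=\nabla\Phi(\bar x)d$ lies in its tangent cone, and (3) gives $\langle\nu,h\rangle\ge0$. Hence $h\in C(\nu)$. Now (3) and Proposition 3.2 give $Q(d)\le\sigma(h)$, so the strict inequality fails. □

**Example 3.4.** Suppose $\mathbb F=\mathbb R$, $m\ge4$ and $\nu_1>0=\nu_2$. If $\nu_4>0$, then $\sigma(h)=\nu_4h_2^2$, attained when one conjugate pair leaves the origin. If $\nu_4<0$, then $\sigma(h)=\nu_4h_2^2/\lfloor m/2\rfloor$, attained when all pairs leave together.

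## 4 Identification of eigenvalue patterns

Tilt stability involves all nearby critical points, so we must determine how a multiple eigenvalue can split at such points. Again fix one block and a normal $\nu$ to $K$ at $0$.

**Definition 4.1.** The normal $\nu$ is *exceptional* if $\operatorname{Re}\nu_2=0$ and one of the following holds:

- $\mathbb F=\mathbb C$ and $m\ge3$;
- $\mathbb F=\mathbb C$, $m=2$ and $\nu_1=0$;
- $\mathbb F=\mathbb R$, $m=4$ and $\nu_1=\nu_4=0$;
- $\mathbb F=\mathbb R$, $m=5$, $\nu_1=\nu_4=0$ and $\nu_3\ge0$;
- $\mathbb F=\mathbb R$, $m\ge6$ and $\nu_4=0$.

Otherwise it is *admissible*.

Admissible normals are unobstructed.

**Definition 4.2.** For admissible $\nu$, let $L\subset\mathbb E$ be the real span of the following coordinate vectors:

- $e_1$, if $\nu_1=0$;
- $e_2$, if $m\ge2$ and $\operatorname{Re}\nu_2=0$;
- $e_3$, if $\mathbb F=\mathbb R$, $m\ge3$, $\nu_1=\nu_2=\nu_3=0$, and either $m$ is odd or $\nu_4>0$;
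- $e_4$, if $\mathbb F=\mathbb R$, $m\ge4$ and $\nu_2=\nu_4=0$.

We define a quadratic form $q$ on $L$. If $\operatorname{Re}\nu_2>0$, use formula (4). If $m=1$, or if $\mathbb F=\mathbb C$ and $\operatorname{Re}\nu_2=0$, put $q=0$. In the remaining case $\mathbb F=\mathbb R$ and $\nu_2=0$, and we put

$$r=\begin{cases}\lfloor m/2\rfloor&\text{if }\nu_4<0\\1&\text{otherwise,}\end{cases}\qquad
\gamma=\begin{cases}\nu_3&\text{if }\nu_4<0\text{ and }m\text{ is even}\\\max\{\nu_3,0\}&\text{otherwise.}\end{cases}$$

Then, with $\ell=\gamma h_1+\nu_5h_3$,

$$q(h)=\frac{\nu_4h_2^2+2\ell h_2}{r}+\frac{(r-1)\ell^2}{r|\nu_4|}+2\nu_4h_1h_3+\nu_6h_3^2 ,\tag{7}$$

where the second term is omitted if $r=1$.

Completing the square shows that the first two terms of (7) add up to

$$\max\Big\{2\ell\xi_1+\nu_4|\xi|^2\ \Big|\ \xi\in\mathbb R^r,\ \sum\xi_l=h_2\Big\}.\tag{8}$$

**Lemma 4.3.** If $\nu$ is admissible, then $C(\nu)\subset L$ and $\sigma\le q$ on $C(\nu)$.

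*Proof.* Only the inequality in case (7) needs proof. The entries of $y$ in (5) are $\pm\sqrt{u_l}$ for $l\le\lfloor m/2\rfloor$, together with $0$ if $m$ is odd, and $\sum u_l=|h_2|$. After relabeling the $u_l$, the objective in (5) is at most $2\gamma|h_1|u_1+\nu_4|u|^2$. If $\nu_4\ge0$, this is at most $2\gamma h_1h_2+\nu_4h_2^2=q(h)$. If $\nu_4<0$, take $\xi=-u$ in (8). □

**Lemma 4.4 (Conditions on individual eigenvalues).** Let $\mu$ be normal to $K$ at $p(z)$, where $z$ is centered and stable. Put

$$w(\zeta)=\sum_k\mu_k\zeta^{k-1},\qquad\tau=\frac1m\sum_l\operatorname{Im}w(z_l),$$

so that $\tau=0$ when $\mathbb F=\mathbb R$.

1. If $\operatorname{Re}z_l=0$, then $w(z_l)-i\tau$ is real and nonnegative. If $z_l$ is also repeated, then $\operatorname{Re}w'(z_l)\ge0$.
2. The monic polynomial whose roots are the entries with $\operatorname{Re}z_l<0$, counted with multiplicity, divides $w-i\tau$.

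*Proof.* The derivative of $\langle\mu,\cdot\rangle$ along a smooth arc in $K$ starting at $p(z)$ is nonpositive. Moving the entries with velocities $\dot z_l$ gives the derivative

$$\operatorname{Re}\sum_l(w(z_l)-i\tau)\dot z_l .$$

This proves the first claim, and shows that $w-i\tau$ vanishes at entries off the axis.

Next, replace $k\ge2$ copies of $z_l$ by the roots of $(\zeta-z_l)^k-\epsilon c$. The power sums are polynomial in $\epsilon$, and the derivative at $\epsilon=0$ is

$$\operatorname{Re}\big(c\,w^{(k-1)}(z_l)\big)/(k-1)! .$$

On the axis we may take $k=2$ and $c=-1$. Off the axis, $c$ is arbitrary. The remaining claims follow.

When $\mathbb F=\mathbb R$, nonreal entries are perturbed together with their conjugates, which doubles the derivatives. At real entries we use real velocities and real $c$, which suffices because $w$ is real. □

We call $(p,\mu)$ a *normal pair* if $\mu$ is normal to $K$ at $p$. The next result takes the place of identification of an active manifold.

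**Theorem 4.5 (Identification).** For admissible $\nu$ there exist a closed set $D$ containing $0$ in a Euclidean space, and a polynomial map $\pi$ from that space to $\mathbb E$, with $\pi(0)=0$, $\pi(D)\subset K$ and the following properties.

**(I1)** For some constant $C$, all $\theta,\theta'\in D$ and all $t\in[0,1]$,
$$\operatorname{dist}(\theta+t(\theta'-\theta),D)\le Ct|\theta'-\theta|^2 .$$

**(I2)** The function $\langle\nu,\pi\rangle$ has zero gradient at $0$, and its Hessian form $G$ is negative definite on $\ker\nabla\pi(0)$. The range of $\nabla\pi(0)$ is $L$, and
$$q(h)=\max\{G(\delta)\mid\nabla\pi(0)\delta=h\}.$$

**(I3)** Along any sequence of normal pairs $(p,\mu)\to(0,\nu)$, eventually $p=\pi(\theta)$ with $\theta\in D$ and $\theta\to0$.

**(I4)** There is a sequence $(\theta,\mu)\to(0,\nu)$ with $\theta\in\operatorname{int}D$ and $\nabla\pi(\theta)^*\mu=0$.

*Proof.* Consider normal pairs $(p,\mu)$ tending to $(0,\nu)$. Let $\chi$ be the monic polynomial whose roots form the centered list of $p$, and let $\chi_-$ be its factor containing the roots off the axis. All roots tend to $0$, and $w-i\tau$ tends to $\sum\nu_k\zeta^{k-1}$. Division by monic polynomials of fixed degree is continuous, so Lemma 4.4 eventually gives

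$$\nu_k\ne0\ \Longrightarrow\ \deg\chi_-<k .\tag{9}$$

In the real case we also have

$$\deg\chi_-=k\ \text{ and }\ \nu_{k+1}<0\ \Longrightarrow\ \chi(0)\ne0 .\tag{10}$$

Indeed, $\chi_-(0)>0$ and $(w/\chi_-)(0)\to\nu_{k+1}$, so $w(0)<0$. Lemma 4.4 then excludes the root $0$.

We construct $(D,\pi)$ and verify (I2) and (I3) in four cases.

*Case 1: $m=1$ or $a=\operatorname{Re}\nu_2>0$.* For $m=1$, take $D=\mathbb R^0$ if $\nu_1>0$, and otherwise take $\pi(s)=-s$ on $\mathbb R_+$.

For $a>0$, the function $y\mapsto\operatorname{Im}w(iy)$ is strictly increasing near $0$. By Lemma 4.4, the roots on the axis therefore coincide. If $\nu_1>0$, then (9) gives $p=0$, and we take $D=\mathbb R^0$. If $\nu_1=0$, at most one root is off the axis, so the list is

$$(-s-i(m-1)\eta,\ i\eta,\dots,i\eta),\qquad s\ge0,\ \eta\in\mathbb R .$$

The parameter $\eta$ is absent in the real case. Let $\pi$ give the power sums of this list. Then $\nabla\pi(0)(s,\eta)=-se_1$ and

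$$G=as^2-2b(m-1)s\eta-am(m-1)\eta^2 .$$

Maximizing over $\eta$ gives (4).

*Case 2: $\mathbb F=\mathbb C$, $m=2$ and $a=0<\nu_1$.* By (9), $\chi=\zeta^2+u$ with $u\ge0$. Take $\pi(u)=(0,-u)$ on $\mathbb R_+$. Then $G=0$.

*Case 3: $\mathbb F=\mathbb R$, $m\ge4$ and $\nu_2=\nu_4=0$.* By admissibility, either $m\le5$ and $\nu_1>0$, or $m=5$ and $\nu_1=0>\nu_3$. In the first situation all roots are on the axis. In the second, (9) gives $\deg\chi_-\le2$. Equality would force a root at $0$, because $m$ is odd, and this contradicts (10). Thus

$$\chi=(\zeta+c_1)^{m-4}(\zeta^4+c_2\zeta^2+c_4),\qquad c_1,c_2\ge0,\quad0\le c_4\le c_2^2/4,$$

where $c_1$ is fixed at zero if $\nu_1>0$. These conditions define $D$, and $\pi$ gives the power sums of the roots. Its derivative at $0$ is injective with range $L$. The function $\langle\nu,\pi\rangle$ is $O(|c_1|^3)$, so $G=0$, in agreement with (7).

*Case 4: $\mathbb F=\mathbb R$, $\nu_2=0$, and either $m\in\{2,3\}$ or $\nu_4\ne0$.* We claim that

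$$\chi=P(\zeta)\,(\zeta^2+u)^{r-1}\,\zeta^k,\qquad u\ge0,\tag{11}$$

with $P$ stable. Here $P$ is quadratic if $m=2$, or if $m$ is even and $\nu_4<0$. Otherwise it is cubic. The exponent $k$ is $m-3$ if $\nu_4>0$, and zero otherwise. For $m\le3$ there is nothing to prove.

For $m\ge4$, write

$$\operatorname{Im}w(iy)=y\varphi(y^2),\qquad\varphi(u)=\mu_2-\mu_4u+\mu_6u^2-\cdots .$$

Any roots $\pm i\sqrt u$ with $u>0$ satisfy $\varphi(u)=0$, and at such roots $\operatorname{Re}w'=2u\varphi'(u)$. Since $\nu_4\ne0$, the function $\varphi$ is strictly monotone near $0$. Hence there is at most one such $u$.

Suppose $\nu_4>0$. If there is no such $u$, then (9) gives (11). If there is one, then $\varphi'(u)<0$, so the roots $\pm i\sqrt u$ are simple. It remains to show that $\deg\chi_-\le1$. Otherwise $w=(\zeta^2+\beta\zeta+\beta')R$ with $\beta,\beta'>0$ small and $R$ real. Write $R(i\sqrt u)=R_0+i\sqrt uR_1$, so that $R_1\to\nu_4$. Since $w(i\sqrt u)$ is real, $\beta R_0+(\beta'-u)R_1=0$. Therefore

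$$w(i\sqrt u)=-R_1\big((\beta'-u)^2/\beta+\beta u\big)<0,$$

contrary to Lemma 4.4.

Suppose $\nu_4<0$. If there is no such $u$, then $0$ is a root, because $\deg\chi_-\le3<m$. So (10) gives $\deg\chi_-\le2$, and (11) holds with $u=0$. If there is one, then $w'(0)=\varphi(0)<0$, so $0$ is at most a simple root. By (9) and (10), at most three roots differ from $\pm i\sqrt u$. Their number has the parity of $m$, and (11) follows.

Now let $c_1,c_2,c_3$ be the coefficients of $P$ after the leading one, with $c_3=0$ if $P$ is quadratic. By the Routh–Hurwitz criterion, $P$ is stable exactly when

$$c_1,c_2\ge0,\qquad0\le c_3\le c_1c_2 .$$

By Newton's identities, its roots contribute

$$-c_k+\tfrac12\sum_{l+l'=k}c_lc_{l'}+O(|c|^3)\tag{12}$$

to $p_k$, where $c_l=0$ for $l\notin\{1,2,3\}$.

If $\nu_1>0$, then (9) forces $c_1=c_3=0$. If $\nu_1=0$ and $P$ is cubic, the partial derivative of $\langle\mu,p\rangle$ with respect to $c_3$ tends to $-\nu_3$. Normality then forces $c_3=0$ when $\nu_3>0$, and $c_3=c_1c_2$ when $\nu_3<0$.

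Make these substitutions. The remaining coefficients, together with $u$ if $r>1$, are our parameters. The inequalities above define $D$, and $\pi$ gives the power sums of the roots of (11). Read every eliminated variable as zero in the next two formulas. By (12), the derivative $\nabla\pi(0)$ is

$$(c,u)\mapsto(-c_1,\ -c_2-(r-1)u,\ -c_3,\ 0,\dots,0),$$

and

$$G=2(\gamma c_1+\nu_5c_3)c_2+\nu_4\big(c_2^2+(r-1)u^2\big)+2\nu_4c_1c_3+\nu_6c_3^2 .$$

The range is $L$, which $\nu$ annihilates. The kernel is nontrivial only if $r>1$, and on it $G=\nu_4r(r-1)u^2$ is negative definite. The maximizer in (8) has $\xi_2=\dots=\xi_r$, so maximizing $G$ gives (7). This completes (I2) and (I3).

*Property (I1).* Each $D$ is a product of lines, half-lines and sets of the form $\{(y,c)\mid y\ge0,\ 0\le c\le\psi(y)\}$, where $\psi$ is a quadratic form that is nonnegative on the orthant. Along a segment $(y_t,c_t)$ between two points of such a set,

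$$c_t\le\psi(y_t)+Ct|y_1-y_0|^2 .$$

Replacing $c_t$ by $\min\{c_t,\psi(y_t)\}$ proves (I1).

*Property (I4).* In every case $0$ lies in the closure of $\operatorname{int}D$. If $\nabla\pi(0)$ is injective, the equation $\nabla\pi(\theta)^*\mu=0$ has a smooth solution $\mu(\theta)$ with $\mu(0)=\nu$, and we are done.

Otherwise the kernel is spanned by a vector $\delta_0$ whose last coordinate, $\eta$ or $u$, is $1$. Choose a smooth $\mu(\theta)$, with $\mu(0)=\nu$, that annihilates the partial derivatives of $\pi$ in the other coordinates. One equation remains:

$$\langle\mu(\theta),\nabla\pi(\theta)\delta_0\rangle=0 .$$

Its linearization at $0$ is $G(\cdot,\delta_0)$, where $G$ now denotes the bilinear form. The coefficient of the last variable is $-am(m-1)$ in Case 1 and $(r-1)\nu_4$ in Case 4. We can therefore solve for that variable by the implicit function theorem.

In Case 1, any small $s>0$ gives an interior point. In Case 4 the solution has $\partial u/\partial c_2=1$ at $0$. Take $c_2=\epsilon$, and take $c_1=\epsilon^2$ and $c_3=\epsilon^4$ if these are parameters. Then $u=\epsilon+O(\epsilon^2)>0$, and the point is interior. □

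A multiplier is *admissible* if all its blocks are. In that case we take the products of the subspaces $L$, the sets $D$ and the maps $\pi$, and the sums of the forms $q$ and $G$. Properties (I1)–(I4) are preserved.

## 5 Tilt stability and Jordan structure

We next collect some consequences of tilt stability that do not require prox-regularity. Part 1 below is due to Drusvyatskiy and Lewis [8], following Bonnans and Shapiro [3]. Part 2 is a local form of Minty's parametrization [16, Chap. 12].

**Lemma 5.1.** Let $\bar x$ be tilt stable. Choose $\rho>0$ so that, for $|v|\le3\rho$, the mapping $M$ is single-valued and Lipschitz with values in $\operatorname{int}\mathbb B$.

1. For some $\kappa>0$, all $y$ near $\bar x$ and all $v$ near $0$,
$$f(y)\ge f(M(v))+\langle v,y-M(v)\rangle+\kappa|y-M(v)|^2 .$$
2. If $|v_0|<\rho$, $|h|<2\rho$ and $t>0$, there is $k$ with $|k|\le|h|$ and
$$k+(M(v_0+k)-M(v_0))/t=h .$$
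3. If $|v_0|,|v|<\rho$ and $v$ is a subgradient of $f$ at $M(v_0)$, then $M(v)=M(v_0)$.
4. If $\langle v,h\rangle\le0$ for every subgradient $v$ of $f$ at $\bar x$, then $h$ is tangent to $\Omega$ at $\bar x$.

*Proof.* The convex function $\phi(v)=\max_{\mathbb B}\{\langle v,\cdot\rangle-f\}$ has gradient $M$ near $0$, with some Lipschitz constant $\Lambda>0$. Put $v'=v+(y-M(v))/\Lambda$. Part 1 follows by combining $f(y)\ge\langle v',y\rangle-\phi(v')$ with

$$\phi(v')\le\phi(v)+\langle M(v),v'-v\rangle+\tfrac\Lambda2|v'-v|^2 .$$

Since $M$ is monotone, the vector field $k\mapsto k+(M(v_0+k)-M(v_0))/t-h$ points outward on the sphere $|k|=2\rho$. By Brouwer's theorem it has a zero $k_t$ inside. Put

$$h_t=h-k_t=(M(v_0+k_t)-M(v_0))/t .$$

Monotonicity gives $\langle k_t,h_t\rangle\ge0$, so $|k_t|,|h_t|\le|h|$. This proves part 2.

For part 3, take $h=v-v_0$. As $t\downarrow0$,

$$t\langle v,h_t\rangle-o(t)\le f(M(v_0+k_t))-f(M(v_0))\le t\langle v_0+k_t,h_t\rangle .$$

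Thus $h_t\to0$ and $v_0+k_t\to v$, while $M(v_0+k_t)\to M(v_0)$. Continuity of $M$ gives the claim.

For part 4, scale $h$ and take $v_0=0$. Any cluster point $k$ of $k_t$ as $t\downarrow0$ satisfies $M(k)=\bar x$, and so is a subgradient at $\bar x$. Hence $|k|^2\le\langle k,h\rangle\le0$. It follows that $h_t\to h$. □

**Proposition 5.2 (Derogatory eigenvalues).** If transversality holds and $\bar x$ is tilt stable, then every active eigenvalue is nonderogatory.

*Proof.* Suppose $N_1$ has at least two Jordan blocks. Place the two largest first, with sizes $n_1\ge n_2$, and put $k=n_1+n_2$. Let $B$ and $B'$ be the matrix units in positions $(n_1,n_1+1)$ and $(k,1)$. The characteristic polynomial of $N_1+tB+t'B'$ is

$$(\zeta^k-tt')\,\zeta^{m_1-k}.$$

By transversality, the map

$$(x,V,\tau)\mapsto(V_j^{-1}A_j(x)V_j-i\tau_jI)_j$$

is a submersion at $x=\bar x$, $V_j=I$, $\tau_j=\operatorname{Im}\lambda_j$. Apply a local right inverse to the tuple $(N_1+tB+t'B',N_2,N_3,\dots)$. This gives a smooth surface $x(t,t')$ through $\bar x$.

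The curves $x(t,0)$ and $x(0,t)$ lie in $\Omega$ for both signs of $t$, and $g$ is minimized along each at $t=0$. Their velocities are therefore orthogonal to every subgradient of $f$ at $\bar x$. By Lemma 5.1(4), the sum of these velocities is tangent to $\Omega$. So there are feasible points $x(t,t)+o(t)$ along some sequence $t\downarrow0$. Their first blocks, after a similarity and an imaginary shift, give stable matrices

$$X_t=N_1+t(B+B')+o(t).$$

If $k=2$, then $N_1=0$. The stable matrices $X_t/t$ then converge to a matrix with eigenvalue $1$, which is impossible.

Let $k\ge3$. Write $z_l$ for the eigenvalues of $X_t$, and $E_s$ for the $s$-th elementary symmetric function of the eigenvalues of a matrix. Both $E_1(X_t)$ and $E_2(X_t)$ are $o(t)$. As in (1), stability gives

$$\operatorname{Re}z_l=o(t),\qquad z_l=o(\sqrt t).$$

Hence $\operatorname{Re}E_k(X_t)=o(t^2)$. For $k\ge4$ this is immediate. For $k=3$, each term in the real part of a triple product contains a factor $\operatorname{Re}z_l$.

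On the other hand, the derivative of $E_k$ at $N_1$ is $H\mapsto\pm\operatorname{tr}(N_1^{k-1}H)$, which is zero. The $o(t)$ error in $X_t$ therefore changes $E_k$ by only $o(t^2)$. Thus $E_k(X_t)=\pm t^2+o(t^2)$, a contradiction. □

## 6 Characterization of tilt stability

Suppose Lemma 2.4 applies and $\nu$ is an admissible multiplier. Choose $C^2$ local coordinates $x=\Xi(p,\omega)$ with $\Xi(0,0)=\bar x$ and $\Phi(\Xi(p,\omega))=p$. For $\vartheta=(\theta,\omega)$, put

$$x(\vartheta)=\Xi(\pi(\theta),\omega),\qquad J=\nabla x(0).$$

By (3) and (I2), the function $g\circ x$ has zero gradient at $0$, and its Hessian form there is

$$\delta\mapsto Q(J\delta)-G(\delta),\tag{13}$$

where $G$ acts on the $\theta$-component. This form is positive definite on $\ker J$.

**Lemma 6.1 (Stationary points).** In this setting, suppose $\bar x$ is tilt stable. Let $v$ and $\vartheta=(\theta,\omega)$ be sufficiently small, with $\theta\in D$. If the gradient of $(g-\langle v,\cdot\rangle)\circ x$ vanishes at $\vartheta$, then $x(\vartheta)=M(v)$.

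*Proof.* Define

$$g_h(y)=g(y)+\frac{|y-\bar x|^2}{2t}-\langle h,y\rangle .$$

Fix $t>0$ so small that adding $|J\delta|^2/t$ makes (13) positive definite. Then $g_h\circ x$ is strictly convex on a fixed ball about $0$, for all small $h$. Take $h=v+(x(\vartheta)-\bar x)/t$. The point $\vartheta$ is stationary for $g_h\circ x$, so it is the unique minimizer on that ball.

Lemma 5.1(2) gives $v'$ with $|v'|\le|h|$ and $v'+(M(v')-\bar x)/t=h$. The point $M(v')$ minimizes $f-\langle v',\cdot\rangle$ on $\mathbb B$, and it also minimizes the convex quadratic $|\cdot-\bar x|^2/(2t)-\langle h-v',\cdot\rangle$. Hence it minimizes $g_h$ on $\Omega\cap\mathbb B$.

By (2) and (I3), $M(v')=x(\vartheta')$ for some small $\vartheta'$. Since $x(\vartheta)$ is feasible, uniqueness gives $\vartheta'=\vartheta$. It follows that $v'=v$. □

The gradient condition in Lemma 6.1 holds whenever $\nabla\pi(\theta)^*\mu=0$ and

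$$v=\nabla g(x(\vartheta))+\nabla\Phi(x(\vartheta))^*\mu .\tag{14}$$

**Theorem 6.2 (Tilt stability).** Suppose transversality holds. Then $\bar x$ is tilt stable if and only if the following three conditions hold:

(a) every active eigenvalue is nonderogatory;

(b) a multiplier exists and is admissible;

(c) $Q(d)>q(\nabla\Phi(\bar x)d)$ for every $d\ne0$ with $\nabla\Phi(\bar x)d\in L$.

*Proof. Sufficiency.* By Theorem 3.3 and Lemma 4.3, $f$ grows quadratically at $\bar x$. We claim that, for some constant $\Lambda$,

$$|x-x'|\le\Lambda|v-v'|\tag{15}$$

whenever $v,v'$ are small subgradients of $f$ at points $x,x'$ near $\bar x$. This will suffice. On a small ball the tilted minimizers exist and converge to $\bar x$ as $v\to0$, and (15) makes them unique and Lipschitz.

Suppose the claim fails, and write $\Delta$ for the difference between unprimed and primed quantities. Then along some sequence tending to $(\bar x,0)$ we have $t=|\Delta x|>0$ and $\Delta v=o(t)$. The vector $\mu$ in (2) is a $C^1$ function of $(x,v)$, so $\mu,\mu'\to\nu$ and $\Delta\mu=O(t)$.

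Pass to a subsequence with $\Delta x/t\to d$ and $\Delta\mu/t\to\xi$, and put $h=\nabla\Phi(\bar x)d$. From (2),

$$\nabla^2\mathcal L(\bar x)d+\nabla\Phi(\bar x)^*\xi=0,\qquad\text{so}\qquad Q(d)=-\langle\xi,h\rangle .$$

By (I3), $p=\Phi(x)=\pi(\theta)$ with $\theta\to0$ in $D$, and likewise for $x'$. The vector $\beta=\nabla\pi(\theta)^*\mu$ is normal to $D$ at $\theta$, and it tends to $0$ by (I2). Property (I1) gives

$$\langle\beta,\theta'-\theta\rangle\le C|\beta||\Delta\theta|^2 .$$

Adding the corresponding primed inequality yields $\langle\Delta\beta,\Delta\theta\rangle\ge-o(|\Delta\theta|^2)$. Expanding $\pi$, we obtain

$$\langle\Delta\mu,\Delta p\rangle+G(\Delta\theta)\ge-o(|\Delta\theta|^2),\qquad\Delta p=\nabla\pi(0)\Delta\theta+o(|\Delta\theta|).$$

If $|\Delta\theta|/t$ were unbounded, a limit of $\Delta\theta/|\Delta\theta|$ would be a unit vector in $\ker\nabla\pi(0)$ at which $G\ge0$. This contradicts (I2). So we may assume $\Delta\theta/t\to\delta$. Then $h=\nabla\pi(0)\delta\in L$ and

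$$Q(d)=-\langle\xi,h\rangle\le G(\delta)\le q(h),$$

contrary to (c).

*Necessity.* Let $\bar x$ be tilt stable. Proposition 5.2 gives (a), and hence a unique multiplier $\nu$.

We first show that (b) implies (c). Take the sequence $(\theta,\mu)$ in (I4), put $\vartheta=(\theta,0)$, and define $v$ by (14). Then $v\to0$, and $x(\vartheta)=M(v)$ by Lemma 6.1. Since $\theta$ is interior to $D$, Lemma 5.1(1) bounds the Hessian form of $(g-\langle v,\cdot\rangle)\circ x$ at $\vartheta$ below by $2\kappa|\nabla x(\vartheta)\delta|^2$. In the limit,

$$Q(J\delta)-G(\delta)\ge2\kappa|J\delta|^2\quad\text{for all }\delta .$$

Given $d$ as in (c), property (I2) supplies $\delta$ with $J\delta=d$ and $G(\delta)=q(\nabla\Phi(\bar x)d)$. Thus (c) holds.

It remains to prove (b). If $\nu'$ is a normal to $\prod K_j$ at $0$ that is close to $\nu$, then $v=\nabla\Phi(\bar x)^*(\nu'-\nu)$ is a small subgradient at $\bar x$. Lemma 5.1(3) gives $M(v)=\bar x$. So $\bar x$ is also tilt stable for the objective $g-\langle v,\cdot\rangle$, whose multiplier is $\nu'$. We may therefore perturb the multiplier slightly within the normal cone.

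Suppose one block is exceptional. By increasing $\operatorname{Re}\nu_2^j$ in any other exceptional block, we may assume that all the others are admissible. We drop the index of the exceptional block.

*The case $\mathbb F=\mathbb C$.* An arbitrarily small change in $\operatorname{Im}\nu_3$, or in $\operatorname{Im}\nu_2$ if $m=2$, makes $\nu$ obstructed. This contradicts Theorem 3.3.

*The case $\mathbb F=\mathbb R$ and $m\in\{4,5\}$.* Perturb $\nu_3$ so that it is nonzero, and positive if $m=5$. Then set $\nu_4=-\epsilon$. The new multiplier is admissible, with $e_1\in L$ and

$$q(e_1)=\nu_3^2/(2\epsilon).$$

Choose $d$ so that $\nabla\Phi(\bar x)d$ is $e_1$ in this block and zero in the others. As $\epsilon\downarrow0$, the value $Q(d)$ stays bounded, so (c) fails. This contradicts the implication just proved.

*The case $\mathbb F=\mathbb R$ and $m\ge6$.* After a perturbation we may assume $\nu_1>0$ and $\nu_6\ne0$, while still $\nu_2=\nu_4=0$. Apply Lemma 5.1 to this problem, and put $r=\lfloor m/2\rfloor\ge3$. For small $u>0$, let $p^u$ correspond to the polynomial

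$$(\zeta^2+u)^r\zeta^{m-2r}$$

in this block, and be zero in the others. Put $x^u=\Xi(p^u,0)$.

Given a vector $\mu$ for this block, let $W$ be the primitive of $w$ that vanishes at $0$, and define

$$\Psi(s)=2\operatorname{Re}W(i\sqrt s)=-\mu_2s+\tfrac12\mu_4s^2-\tfrac13\mu_6s^3+\cdots .$$

A pair of roots $\pm i\sqrt s$ contributes $\Psi(s)$ to $\langle\mu,p\rangle$.

Fix a small $\epsilon>0$ and change $\nu_4$ to $-\epsilon$. The resulting multiplier is admissible, and its family (11) is

$$(\zeta^2+c_2)(\zeta^2+u)^{r-1}\zeta^{m-2r}.$$

A further $O(u)$ change in the second coordinate gives $\mu$ with $\Psi'(u)=0$. Then $\nabla\pi^*\mu=0$ at $c_2=u$. Lemma 6.1, applied to the tilted problem with $\nu_4=-\epsilon$, shows that $x^u=M(v_0)$ for some $|v_0|<\rho$, provided $u$ is small.

Now choose $\mu$ afresh. Starting from $\nu$, change only the second and fourth coordinates, by $O(u)$, so that

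$$\Psi'(u)=\Psi''(u)=0 .$$

For small $u$ we have $\Psi'''(u)\ne0$, because $\nu_6\ne0$. Also $\operatorname{Re}w>0$ near all the roots, because $\nu_1>0$.

We claim that $\mu$ is normal at $p^u$. Take $p\in K$ at small distance $t$ from $p^u$. The power sums of its roots near $i\sqrt u$ are smooth functions of $p$. As in (1), these roots therefore lie within $O(\sqrt t)$ of $i\sqrt u$. Moving each root horizontally onto the axis does not decrease $\operatorname{Re}W$. Since $\Psi(s)-\Psi(u)=O(|s-u|^3)$, we obtain

$$\langle\mu,p-p^u\rangle\le O(t^{3/2}),$$

which proves the claim.

Leave the other blocks of the multiplier unchanged. By (2), $\mu$ gives a subgradient $v$ at $x^u$, with $|v|<\rho$ for small $u$. Lemma 5.1(3) then shows that $x^u=M(v)$.

Finally, replace $(\zeta^2+u)^r$ by $\prod_l(\zeta^2+u+\sqrt t\,y_l)$, where $y=\pm(2,-1,-1,0,\dots,0)$. The power sums change by $O(t)$. For one choice of sign, $\langle\mu,p\rangle$ increases by

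$$|\Psi'''(u)|\,t^{3/2}+O(t^2).$$

The function $g-\langle v,\cdot\rangle+\langle\mu,\Phi\rangle$ is stationary at $x^u$, so it changes by only $O(t^2)$ at the corresponding feasible points. Hence $g-\langle v,\cdot\rangle$ decreases, contradicting $x^u=M(v)$. □

The two second-order theories can give quite different answers.

**Example 6.3 (Dependence on the degree).** For $m\ge3$ and $p\in\mathbb R^m$, let $A(p)$ be the companion matrix of the real monic polynomial whose roots $z$ satisfy $p(z)=p$. At $p=0$ there is a single Jordan block, transversality holds, and $\Phi$ is the identity. Take

$$g(p)=p_3+\tfrac c2|p|^2,\qquad c>0 .$$

The multiplier is $-e_3$, and $Q=c|\cdot|^2$. Formula (5) gives $\sigma\le0$, so $f$ grows quadratically for every $m$.

The multiplier is admissible only for $m=3$ and $m=5$, and then $q=0$. In these two degrees the origin is tilt stable for every $c>0$. In all other degrees it is not tilt stable, however large $c$ is.

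## 7 Generalized Hessians and prox-regularity

Under strict complementarity, the conclusions of [11] hold at Jordan blocks of every size.

**Corollary 7.1 (Strict complementarity).** Suppose transversality holds and the active eigenvalues are nonderogatory. Suppose a multiplier satisfies $\nu_1^j>0$ for every $j$, and $\operatorname{Re}\nu_2^j>0$ whenever $m_j\ge2$. Put $\mathcal M=\Phi^{-1}(0)$. Then tilt stability, quadratic growth, and positive definiteness of $Q$ on $T_{\mathcal M}(\bar x)$ are equivalent. Moreover, Mordukhovich's generalized Hessian is

$$\partial^2f(\bar x|0)(d)=\begin{cases}\nabla^2\mathcal L(\bar x)d+N_{\mathcal M}(\bar x)&d\in T_{\mathcal M}(\bar x)\\ \emptyset&\text{otherwise.}\end{cases}$$

*Proof.* Here $C(\nu)=L=\{0\}$, so Theorems 3.3 and 6.2 give the equivalence. By Case 1 of Theorem 4.5, every normal pair near $(0,\nu)$ has $p=0$. Conversely, every $\mu$ near $\nu$ is normal at $0$. The limiting subdifferential graphs of $f$ and $g+\delta_{\mathcal M}$ therefore coincide near $(\bar x,0)$. The displayed formula for $g+\delta_{\mathcal M}$ is [11, Cor. 2.9]. □

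Now let $A$ be the identity map, so that $\Omega$ is the set of real stable matrices, with the Frobenius inner product. Recall that $\Omega$ is *prox-regular* at $\bar X$ for a limiting normal $\bar Z$ if, for some constant $C$,

$$\langle Z,X'-X\rangle\le C|X'-X|^2$$

for all $X,X'\in\Omega$ near $\bar X$ and all limiting normals $Z$ at $X$ near $\bar Z$.

**Corollary 7.2 (Prox-regularity of the stable matrices).** The set $\Omega$ is prox-regular at $\bar X$ for $\bar Z$ if and only if the active eigenvalues of $\bar X$ are nonderogatory and $\bar Z=\nabla\Phi(\bar X)^*\nu$ with $\nu$ admissible.

*Proof.* Transversality is automatic. For small $t>0$, consider

$$g(X)=\frac{|X-\bar X|^2}{2t}-\langle\bar Z,X\rangle .$$

Under prox-regularity, the localized proximal mapping of $\delta_\Omega-\langle\bar Z,\cdot\rangle$ is single-valued and Lipschitz near $\bar X$, and fixes $\bar X$ [12, Thm. 4.4]. This means that $\bar X$ is tilt stable, so Theorem 6.2 gives the stated conditions.

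Conversely, those conditions give (a) and (b) of Theorem 6.2, and (c) holds for small $t$. By (15), every small subgradient $V$ of $f$ at a point $X$ near $\bar X$ satisfies $X=M(V)$. By continuity, the same holds for limiting subgradients. The minimality of $M(V)$ is the required inequality, with $C=1/(2t)$. □

**Corollary 7.3 (Nearest stable matrices).** Let $\bar X$ be a real stable matrix. The following are equivalent.

1. Every real matrix near $\bar X$ has a unique nearest real stable matrix.
2. The nonzero imaginary eigenvalues of $\bar X$ are simple, and zero, if it is an eigenvalue, has a single Jordan block of size at most three.

*Proof.* A closed set has a single-valued projection near one of its points exactly when it is prox-regular there for the zero normal [14, Prop. 1.2 and Thm. 1.3]. By Definition 4.1, zero is admissible exactly when $m=1$ for $\mathbb F=\mathbb C$, and $m\le3$ for $\mathbb F=\mathbb R$. Now apply Corollary 7.2. □
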